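# The Cost of Finding One's Best Crowd: Optimal Data Purchasing Under Unknown Source Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a user who estimates a $d$-dimensional mean from $n$ samples of its own and may buy, at unit cost, up to $n$ stored samples from each of $K$ other sources. The user is not told which sources resemble it, and the means of the others are arbitrary. We determine the accuracy that a budget of $B$ samples can buy. Suppose that $k\le K/2$ sources lie within distance $\Delta$ of the user and that $n$ exceeds $d$ by a polylogarithmic factor. Then, up to polylogarithmic factors, the minimax squared error under Gaussian noise is

$$\min\Big\{\frac dn,\ \ \Delta^2+\frac d{kn}+\frac1n+\frac dB+\sqrt{\frac{dK}{k\,n\,B}}\Big\}.$$

The last term is the cost of searching. In particular, when $k\le K/2$ and $K\le d$, finding the best crowd costs only a polylogarithmic factor more than buying its data. We first prove the lower bound. We then give a matching algorithm that needs neither $k$ nor $\Delta$ and assembles a crowd whose biases cancel. For target errors above roughly $\sqrt d/n$ it runs in polynomial time, and below that level it uses exhaustive search. The same rate holds for regression on finite-state Markov sources when labels can be requested by state.

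## Introduction

A learner whose data arrive slowly can often obtain more from others: a clinic from other clinics, a wind farm from its neighbors, a device from other devices. Only some of these sources resemble the learner, and their data are seldom free. Crammer, Kearns and Wortman [6] showed how to choose sources when their disparities are known. Liu and Liu [13] posed the problem of finding a *best crowd* when the disparities must be learned from data that are themselves paid for. Their algorithm explores by requesting data from every source. It makes $O(t^z)$ redundant requests by time $t$ and adds $O(\sqrt{\log t/t^z})$ to the error, where $z<1$. This term decays more slowly than their bound for a user who works alone, and no lower bound on cost is given. It therefore remained open how much of a crowd's benefit survives the cost of looking for it.

Most later work on unknown similarity gives the learner all the data, see e.g. [10]. For high-dimensional means, Blanchard, Fermanian and Marienwald [4] test each source against the target, which resolves squared distances down to about $\sqrt d/n$. Chakraborty and Maity [5] measure the accuracy lost by not knowing the biases. For linear regression in which a fraction $\alpha$ of the batches is relevant, Jain et al. [12] use $\tilde O(d/\alpha^2)$ batches. Budgets are studied in [11], for sources that differ in group composition, and queries in [1], for scalar means in similarity classes.

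The closest prior work is that of Thuot, Carpentier, Giraud and Verzelen [14] on the budget needed to cluster high-dimensional bandit arms. They show that an accurate reference allows other arms to be classified from short probes. We use this idea, along with their estimates of distance by inner products of independent averages. Their setting differs from ours in three ways: 1) the arms form exact, separated clusters; 2) one arm can be sampled without limit, so an accurate reference is always available; 3) the goal is to classify every arm. Here there is no separation, no single source holds enough data, and the probes we can afford are generally too short to estimate a distance.

In this paper we find the trade-off between cost and accuracy up to polylogarithmic factors. Suppose that $k\le K/2$ sources are similar to the user. For attainable squared errors $\varepsilon\le1$ that improve on working alone, the necessary and sufficient budget is

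$$\frac d\varepsilon\Big(1+\frac{K}{k\,n\varepsilon}\Big). \tag{1}$$

A user who knows the crowd pays $d/\varepsilon$, and one who buys non-adaptively pays $K/k$ times as much. Formula (1) shows that the user's own data divide this overhead by $n\varepsilon$, and by no more. To our knowledge no earlier work gives this trade-off.

We begin with the cost under complete information, and then prove the lower bound in (1). We next present an algorithm that attains it, and finally remove its need to know the size and radius of the crowd. The algorithm draws on Blackwell approachability [3], herding [15, 2] and the weight update for specialists [9]. Unlike [13], we let the user buy from a source's stored record, and not only its current sample. All proofs are in the Appendices.

## Problem Formulation

### Learning from purchased data

There are a user, indexed by $0$, and sources $1,\dots,K$. Each holds a record of $n$ independent, identically distributed vectors in $\mathbb R^d$, and the records are independent. Record $i$ has mean $\theta_i$. The user wants to estimate $\theta:=\theta_0$ with small squared Euclidean error $|\hat\theta-\theta|^2$. Its own record is free. It may buy unseen samples from the sources one at a time, at unit cost, choosing each source in the light of everything seen so far.

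We assume that for a known $\kappa\ge0$, every sample $z$ of every record $i$ satisfies

$$E\exp\big(s\langle u,z-\theta_i\rangle\big)\le e^{s^2/2}\qquad\text{whenever }|u|=1,\ |s|\kappa\le1. \tag{2}$$

In particular its covariance is at most the identity. Two examples are of special interest.

**Gaussian model.** The samples are $N(\theta_i,I_d)$, and $\kappa=0$.

**Finite-state model.** As in [13], record $i$ is a trajectory on $d$ states, for instance that of a Markov chain particular to $i$. Given the trajectories, the labels are independent, lie in $[-1,1]$, and have a law that depends only on the source and the state. Let $f_i(x)$ be the mean label at state $x$, and put $\theta_i=f_i/\sqrt d$. We use $\nu$ labels per state from each record, assume that these exist, and write $n=\nu d$. One purchase is one unseen label at a state of the user's choice. The squared error is then the mean over states of $(\hat f(x)-f_0(x))^2$. Corollary 6 reduces this model to (2).

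### Similarity between data sources

Let $\Delta_k$ be the $k$-th smallest of the distances $|\theta_i-\theta|$, $1\le i\le K$. The $k$ nearest sources form the *crowd* $\mathcal C$. We write $\bar\theta$ for the average of their means and $\alpha=k/K$. Nothing is assumed about the other means. In the finite-state model, the similarity $s_i$ of [13] satisfies $|\theta_i-\theta|^2\le(\sum_y|y|)^2(1-s_i)$, where the sum is over the possible labels.

Throughout, $\delta\in(0,1)$ is a failure probability and $L$ is an integer with $L\ge C_0\log(2dKn/\delta)$, for a large absolute constant $C_0$. We have not tried to optimize the powers of $L$.

## Cost with Complete Information

A user who knows $\mathcal C$ can buy $\min\{B,kn\}$ samples from it and average them. The expected squared error is at most

$$\Delta_k^2+\frac d{kn}+\frac dB.$$

A user who works alone achieves $d/n$. We will show that when $\mathcal C$ is unknown, the last two terms of the display must be replaced by

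$$\Phi_k(B):=\frac d{kn}+\frac1n+\frac dB+\sqrt{\frac{dK}{k\,n\,B}}. \tag{3}$$

## Overhead of Unknown Similarity

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $k\le K/2$, $\Delta\ge0$ and $0<\varepsilon\le cd/n$. Suppose that an algorithm buys at most $B$ samples and achieves $|\hat\theta-\theta|^2\le\varepsilon$ with probability at least $0.9$ on every Gaussian instance with $\Delta_k\le\Delta$. Then*

$$\varepsilon\ge c\Big(\Delta^2+\frac d{kn}+\frac1n\Big)\qquad\text{and}\qquad B\ge c\,\frac d\varepsilon\Big(1+\frac K{kn\varepsilon}\Big).$$

*If the number of samples bought from each source is fixed before any data are seen, then $B\ge c\,dK/(k\varepsilon)$. The same statements hold in the finite-state model, with $K/(kn\varepsilon)$ divided by $\log 2d$.*

Thus the Gaussian minimax error is at least a constant times $\min\{d/n,\ \Delta^2+\Phi_k(B)\}$.

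**Main steps in the proof.** We divide the sources into about $K/k$ groups with independent random means, and give the user the mean of one group. To succeed, the user must spend about $d/\varepsilon$ on that group. The only sign of which group it is lies in the correlation between its samples and the user's own. One purchase reveals about $n\varepsilon^2/d$ nats of this evidence. So about $d/(n\varepsilon^2)$ must be spent on a typical group before the right one stands out.

## A Cost-optimal Algorithm

### Balancing a crowd

The algorithm, `Crowd-Balancing`, takes $k$, $\varepsilon$ and $L$ as inputs. A *basket* is a list of records with a number of samples for each. Its *size* is the total number of samples, and its *mean* is the corresponding weighted average of the $\theta_i$. To *order* a basket is to take that many fresh samples and average them. A *visit* is the choice of a uniformly random source, with replacement.

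Let $q$ be the largest power of two not exceeding $n/L^{11}$. No basket takes more than $q$ samples from one visit. Set

$$\lambda=L\sqrt\varepsilon,\qquad \eta=\frac\varepsilon{L^2},\qquad j=\Big\lceil L^{10}+\frac{dL^7}{(q\varepsilon)^2}\Big\rceil,\qquad M_0=jq.$$

If $\varepsilon\ge dL/n$, the algorithm returns the average of the user's record. Otherwise it has three steps.

*Seeding.* If $n\ge2M_0$, the first basket consists of $\lfloor n/2\rfloor$ of the user's own samples. If not, it is produced by `Seed`. Set $M=M_0$.

*Refinement.* While $M<dL/\varepsilon$, replace the basket by the output of `Refine`$(M)$ and double $M$.

*Output.* Order the basket and return the result.

The algorithm stops and returns $0$ if it is about to exceed a record or the budget stated in Theorem 4.

---

**Algorithm 1** `Refine`$(M)$

1. Order the current basket twice, obtaining $r$ and $r'$. Set $\gamma=\alpha q/M$, $T=\lceil L/\gamma\rceil$, $R_0=0\in\mathbb R^d$ and $p_0=0$. Let $m$ be the smallest power of two that is at least $L(\lambda^2+dL/M)/\eta^2$.
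2. For $t=0,\dots,T-1$, visit a source $I_t$ and do the following.
   - *Direction test.* Let $D_t$ be $\lambda^2p_t$ plus the median of $L$ independent copies of $\langle Y-r',R_t\rangle$, where $Y$ averages $m$ fresh samples from $I_t$. If $D_t>0$, set $a_t=0$ and skip the size tests.
   - *Size tests.* For $a=m,2m,\dots,q$, let $Q$ be the median of $L$ independent copies of $\langle Y-r,Y'-r'\rangle$, where $Y$ and $Y'$ each average $a$ fresh samples from $I_t$. Level $a$ is passed if $Q\le\eta M/a$. Stop at the first failure. Let $a_t$ be the last level passed, or $0$ if none was.
   - *Update.* Buy $a_t$ fresh samples from $I_t$, with average $X_t$ (arbitrary if $a_t=0$). With $w_t=a_t/(\alpha q)$, set
   $$R_{t+1}=(1-\gamma)R_t+\gamma w_t(X_t-r),\qquad p_{t+1}=(1-\gamma)p_t+\gamma(w_t-1).$$
3. Return the basket that takes $a_t$ samples from $I_t$ for each $t$.

---

**Algorithm 2** `Seed`

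1. Make $N=\lceil4j/\alpha\rceil$ visits $I_1,\dots,I_N$. At visit $t$ buy three batches of $q$ samples, with averages $X_t,X_t',Y_t$. Let $Y_0$ average $q$ of the user's samples. Set $H=\lfloor eN/j\rfloor+1$.
2. For each $S\subseteq\{1,\dots,N\}$ of size $j$, let $X_S,X_S'$ be the averages of $X_t,X_t'$ over $t\in S$, and put $\psi_t(S)=\langle X_S-Y_t,X'_S-Y_t\rangle$. Call $S$ *admissible* if $|X_S-X_S'|^2\le4dL/M_0$. Give admissible sets weight $1$ and the others weight $0$.
3. For $t=1,\dots,N$, if some set containing $t$ has positive weight, do the following.
   - Let $\pi_t$ be the normalized weights of the sets containing $t$. Draw $HL$ sets from $\pi_t$ and add them to a list.
   - Call $S\ni t$ a *leader* if $\pi_t\{S':\psi_t(S')\le\psi_t(S)\}\le1/H$. Multiply each leader's weight by $H$, and give the other sets containing $t$ weight $0$.
4. Let $S$ minimize $\psi_0$ over the list. Return the basket that takes $q$ samples from $I_t$ for each $t\in S$. (If the list is empty, the whole algorithm returns $0$.)

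---

### Performance of `Crowd-Balancing`

An event is called *negligible* if its probability, given the past, is at most $(2dKn)^{O(1)}e^{-L/8}$. The two lemmas assume the hypotheses of Theorem 4, including $\Delta_k^2\le\varepsilon$, together with $\varepsilon<dL/n$. They treat the records and the budget as unlimited; the proof of the theorem removes this idealization.

**Lemma 2.** *Let $M_0\le M<dL/\varepsilon$. Suppose the current basket has size at least $M$ and its mean $\mu$ satisfies $|\mu-\bar\theta|\le12\sqrt\varepsilon$. Outside a negligible event, `Refine`$(M)$ returns a basket of size between $2M$ and $4LM$ whose mean $\mu^+$ satisfies*

$$|\mu^+-\bar\theta|\le|\mu-\bar\theta|+O(\sqrt\varepsilon/L).$$

**Lemma 3.** *Outside a negligible event, `Seed` returns a basket of size $M_0$ whose mean is within $9\sqrt\varepsilon$ of $\theta$.*

**Theorem 4.** *Assume (2). Let $n\ge L^{22}\kappa^2$ and*

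$$L^{22}\Big(\frac d{kn}+\frac1n\Big)\le\varepsilon\le1.$$

*`Crowd-Balancing` buys at most*

$$L^{22}\,\frac d\varepsilon\Big(1+\frac K{kn\varepsilon}\Big)$$

*samples. If $\Delta_k^2\le\varepsilon$, then $|\hat\theta-\theta|^2\le169\varepsilon$ with probability at least $1-\delta$. If $n\varepsilon\ge L^{10}\sqrt d$, then `Seed` is not called and the running time is polynomial.*

**Main steps in the proof.** Ignore powers of $L$. A reference built from $M$ samples allows probes of length $m\approx d/(M\varepsilon^2)$, and building a larger one takes about $M/(\alpha n)$ visits. The product does not depend on $M$. So each doubling spends about $d/(\alpha n\varepsilon^2)$ on probes, which is the search term in (1).

Three difficulties remain. First, the last probes have length about $1/\varepsilon$, whereas testing a squared distance of $\varepsilon$ takes about $\sqrt d/\varepsilon$ samples. The direction test therefore asks only whether a source's bias opposes the bias $R_t$ accumulated so far. Dissimilar sources are accepted when they help to cancel it.

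Second, one distant source could overshoot. The size tests shrink its share, at a cost proportional to that share.

Third, each basket inherits the bias of the last, and doubling this bias in each round would destroy the bound. The discount $1-\gamma$ and the extra coordinate $p_t$ make a round behave like a projection onto a convex set containing $\bar\theta$. The bias then grows only additively.

### Cost analysis

We now fix the budget and drop all knowledge of the crowd.

**Theorem 5.** *Assume (2) and $n\ge L^{25}(d+\kappa^2)$. For every $B>0$ there is an algorithm, given no information about the means, that buys at most $B$ samples and with probability at least $1-\delta$ achieves*

$$|\hat\theta-\theta|^2\le C\min\Big\{\frac{L^3d}n,\ \min_{1\le k\le K}\big[\Delta_k^2+L^{25}\Phi_k(B)\big]\Big\},$$

*where $C$ is an absolute constant.*

Notes on the bound:

- Theorems 1 and 5 give the minimax rate stated in the abstract. The dissimilarity $\Delta_k^2$ carries no logarithmic factor.
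- Let $k\le\min\{d,K/2\}$ and $\Delta_k=0$. Up to polylogarithmic factors, the error $d/(kn)$ of the known crowd is reached exactly when $B\gtrsim kn(1+K/d)$. The crowd's own data cost $kn$, and all the data cost $Kn$.
- If samples arrive one per time step, rerun the algorithm at times $t=2^i$ with budget $\bar Bt/2$. This buys at most $\bar B$ samples per step on average. Once Theorem 5 applies, the error at time $t$ is, up to polylogarithmic factors, at most
$$\min_k\Big[\Delta_k^2+\frac1t\Big(\frac dk+1+\frac d{\bar B}+\sqrt{\frac{dK}{k\bar B}}\Big)\Big].$$
Our lower bound concerns the worst instance at each $t$. It does not conflict with the sublinear redundant cost in [13], which concerns a fixed instance as $t\to\infty$.

The result carries over to the Markov setting of [13].

**Corollary 6.** *In the finite-state model with $\nu\ge5L^{25}$, the bound of Theorem 5 holds with probability at least $1-2\delta$, for a larger absolute constant $C$.*

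The sources may have different transition matrices and stationary laws. Their dynamics enter only through the number $\nu$ of visits to each state. If the user's stationary law is $\pi$, its excess squared loss is at most $d\max_x\pi_x$ times the error bounded here.

The upper bound also applies to convex learning. Let $F_i(w)$ be the expected loss of a model $w$ on record $i$. Let $w^*$ minimize $F_0$ over a closed convex set $W$ of diameter $D$.

**Corollary 7.** *Suppose that $F_0$ is $1$-strongly convex and $\chi$-smooth on $\mathbb R^d$, and that at each $w\in W$ the sample gradients are unbiased and satisfy (2). Let $\Delta_k$ be the $k$-th smallest of the numbers $\sup_W|\nabla F_i-\nabla F_0|$. Put $P=\lceil\chi\log(2+Dn)\rceil$ and assume $\lfloor n/P\rfloor\ge L^{25}(d+\kappa^2)$. With at most $B$ purchases one can find $\hat w$ such that, with probability at least $1-P\delta$,*

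$$|\hat w-w^*|^2\le O(1)\min_k\big[\Delta_k^2+PL^{25}\Phi_k(B)\big].$$

## Conclusion

We have determined, up to polylogarithmic factors, what it costs to learn from an unknown crowd in the Gaussian and finite-state models. The overhead of searching is the factor $1+K/(kn\varepsilon)$, and it is attained without deciding which sources are similar. Three questions remain open. Our powers of $L$ are large, and we do not know the exact logarithmic factors. We buy from stored records and do not know whether purchasing only current samples costs more. Finally, `Seed` is exhaustive. The evidence for a computational barrier in high-dimensional clustering [7] suggests that this may be unavoidable when $\varepsilon\ll\sqrt d/n$, but we do not prove it.

## References

[1] Asadi, M.; Bellet, A.; Maillard, O.-A.; and Tommasi, M. 2022. Collaborative algorithms for online personalized mean estimation. arXiv:2208.11530.

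[2] Bach, F.; Lacoste-Julien, S.; and Obozinski, G. 2012. On the equivalence between herding and conditional gradient algorithms. In *ICML*.

[3] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6(1):1–8.

[4] Blanchard, G.; Fermanian, J.-B.; and Marienwald, H. 2024. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[5] Chakraborty, A., and Maity, S. 2026. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

[6] Crammer, K.; Kearns, M.; and Wortman, J. 2008. Learning from multiple sources. *Journal of Machine Learning Research* 9:1757–1774.

[7] Even, B.; Giraud, C.; and Verzelen, N. 2024. Computation-information gap in high-dimensional clustering. In *COLT*.

[8] Freedman, D. A. 1975. On tail probabilities for martingales. *The Annals of Probability* 3(1):100–118.

[9] Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and combining predictors that specialize. In *STOC*.

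[10] Hanneke, S., and Kpotufe, S. 2022. A no-free-lunch theorem for multitask learning. *The Annals of Statistics* 50(6).

[11] Harding, M. O.; Singh, V.; and Kandasamy, K. 2026. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894.

[12] Jain, A.; Sen, R.; Kong, W.; Das, A.; and Orlitsky, A. 2023. Linear regression using heterogeneous data batches. arXiv:2309.01973.

[13] Liu, Y., and Liu, M. 2016. Finding one's best crowd: Online learning by exploiting source similarity. In *AAAI*.

[14] Thuot, V.; Carpentier, A.; Giraud, C.; and Verzelen, N. 2024. Active clustering with bandit feedback. arXiv:2406.11485.

[15] Welling, M. 2009. Herding dynamical weights to learn. In *ICML*.

## Appendices

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We take $C_0$, and hence $L$, large enough to absorb them.

### Proof of Theorem 1

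Put $\beta=\sqrt{10\varepsilon/d}$ and $B_0=\lfloor1/(400\beta^2)\rfloor$. For $c\le1/4000$ we have $n\le B_0$. Hence $B_0\ge d/(8000\varepsilon)$ and $n\beta^2\le1$. In the finite-state model we use labels $\pm1$; there $n\ge d$, so $\beta\sqrt d\le1/20$.

Form $J=\lfloor K/k\rfloor\ge2$ groups of $k$ sources, and give any remaining source mean $0$. Group $g$ has mean $\beta\sigma^g$, where the $\sigma^g$ are independent and uniform on $\{\pm1\}^d$. The user has mean $\beta\sigma^G$ for a uniform group $G$, so $\Delta_k=0$. Call this law $\mathbb P$, and let $B_G$ be the number of purchases from group $G$.

#### Few relevant samples imply failure

Modify the algorithm so that it is told $G$ and halts just before purchase number $B_0+1$ from that group. Each of the user's samples, and each purchase from group $G$, carries at most $\beta^2d$ nats about $\sigma^G$. Indeed, this bounds its KL divergence from a sample with mean zero. Other purchases carry no information about $\sigma^G$. The total is at most $2B_0\beta^2d\le d/200$.

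Let $p_x$ be the posterior mean of $\sigma_x^G$. The prior coordinates are independent, so Pinsker's inequality gives $E\sum_xp_x^2\le d/100$. The expected fraction of signs that any estimate gets right is therefore at most

$$\tfrac12+\tfrac1{2d}E\sum_x|p_x|\le0.55.$$

Squared error at most $\varepsilon=\beta^2d/10$ requires a fraction of at least $0.9$. By Markov's inequality this has probability below $0.62$. For the original algorithm it follows that

$$\mathbb P(B_G>B_0)\ge0.28. \tag{4}$$

Thus $B>B_0$ and $kn>B_0$, which gives $B=\Omega(d/\varepsilon)$ and $\varepsilon=\Omega(d/(kn))$. For a non-adaptive algorithm $EB_G\le B/J$, so (4) gives $B\ge0.28JB_0$.

If $\Delta^2\ge10\varepsilon$, give every source mean $0$ and the user mean $\beta\sigma$ with $\sigma$ uniform. Then $\Delta_k\le\Delta$, and the same argument bounds the success probability by $0.62$. Hence $\varepsilon>\Delta^2/10$.

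#### The term $1/n$

Let $u$ have all coordinates equal to $2\sqrt{\varepsilon/d}$. Give $k$ sources mean $u$ and the others mean $-u$. The user's mean is $u$ or $-u$, and $\Delta_k=0$ in both cases. These means are $4\sqrt\varepsilon$ apart, so the algorithm distinguishes them with error probability at most $0.1$. Only the user's record differs between the cases, and its two laws have KL divergence $O(n\varepsilon)$. Pinsker's inequality gives $n\varepsilon=\Omega(1)$.

#### The relevant group is hard to find

Let $\mathbb P_0$ be the law in which the user's mean is instead $\beta\sigma^0$, for an independent uniform $\sigma^0$. Under $\mathbb P_0$, the index $G$ is independent of everything the algorithm sees. Hence $\mathbb P_0(B_G>B_0)\le B/(JB_0)$.

We compare the two laws of $G$, the user's record and the transcript. The first two have the same joint law under $\mathbb P_0$ and $\mathbb P$. Given $G$ and the past, the coordinates of each $\sigma^g$ are independent under both laws, because adaptive choices do not change the likelihood. For $g\ne G$ the two posteriors agree. For $g=G$, the posterior mean of coordinate $x$ is

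$$p_x=\tanh l_x\ \text{ under }\mathbb P_0,\qquad p'_x=\tanh(l_x+h_x)\ \text{ under }\mathbb P.$$

Here $l_x$ and $h_x$ are half the log-likelihood ratios supplied by the purchases and by the user's record. In particular $|p_x-p_x'|\le|h_x|$.

In the Gaussian model, coordinate $x$ of the next sample has density $e^{-\beta^2/2}(\cosh\beta z+p_x\sinh\beta z)$ relative to $N(0,1)$. Replacing $p_x$ by $p'_x$ gives a $\chi^2$ divergence of at most

$$(p_x-p_x')^2\,E\big[\sinh^2(\beta Z)e^{\beta|Z|}\big]=O(\beta^2h_x^2),\qquad Z\sim N(0,1).$$

So a purchase from group $G$ contributes $O(\beta^2|h|^2)$ to the KL divergence, and other purchases contribute nothing. Since $h$ is $\beta$ times the sum of the user's samples, $E|h|^2=d(n\beta^2+n^2\beta^4)\le2dn\beta^2$. The chain rule and the independence of $G$ give

$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P)=O\Big(\frac BJ\beta^2E|h|^2\Big)=O\Big(\frac BJ\cdot\frac{n\varepsilon^2}d\Big).$$

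In the finite-state model, a purchase from group $G$ contributes $O(\beta^2d\max_xh_x^2)$, whichever state is chosen. Now $h_x$ is $\operatorname{artanh}(\beta\sqrt d)$ times a sum of $\nu$ labels. Hoeffding's inequality and $\nu\beta^2d=n\beta^2\le1$ give $E\max_xh_x^2=O(n\beta^2\log2d)$. The divergence bound is therefore larger by a factor $O(\log2d)$.

By (4) and Pinsker's inequality,

$$0.28\le\frac B{JB_0}+\sqrt{\mathrm{KL}(\mathbb P_0\Vert\mathbb P)/2}.$$

In the Gaussian model this gives $B=\Omega(J\min\{d/\varepsilon,\ d/(n\varepsilon^2)\})$. Since $n\varepsilon=\Omega(1)$, we obtain $B=\Omega(dK/(kn\varepsilon^2))$. The finite-state bound is the same divided by $\log2d$. □

### Concentration and parameter bounds

The *noise* of a sample is its difference from the mean of its record.

**Lemma 8.** *Let $\zeta_1,\zeta_2,\dots$ be the noises of a bounded number of successive fresh samples. Suppose the record and a weight $c_\ell\in[0,1]$ are chosen before sample $\ell$ is drawn. For a fixed vector $u$, $x>0$ and $V>0$ with $V\ge\kappa^2x$,*

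$$P\Big(\Big|\sum_\ell c_\ell\langle u,\zeta_\ell\rangle\Big|>|u|\sqrt{Vx}\ \text{ and }\sum_\ell c_\ell^2\le V\Big)\le2e^{-x/2}.$$

*Proof.* Take $|u|=1$ and $s=\pm\sqrt{x/V}$. By (2), $\exp(s\sum c_\ell\langle u,\zeta_\ell\rangle-s^2\sum c_\ell^2/2)$ is a supermartingale. On the event, one choice of sign makes it exceed $e^{x/2}$. □

Consequently, if $\xi$ averages at least $M\ge\kappa^2L$ noises, then $|\langle u,\xi\rangle|\le|u|\sqrt{L/M}$ outside a negligible event. Applying this to the coordinate vectors gives $|\xi|^2\le dL/M$.

We also use two standard facts. By Chebyshev's and Hoeffding's inequalities, the median of $L$ independent copies of a variable is within two standard deviations of its mean, except with probability $2e^{-L/8}$. Freedman's inequality [8] states that a martingale starting at $0$, with increments bounded by $A$ and total conditional variance at most $V$, ever exceeds $x$ with probability at most $\exp(-x^2/(2V+2Ax/3))$.

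The hypotheses of Theorem 4 and $q\ge n/(2L^{11})$ give, for $M\ge M_0$,

$$q\ge\max\{\kappa^2L,\ L^{10}/\varepsilon\},\qquad M\ge L^{10}q,\qquad M\ge\frac{dL^7}{q\varepsilon^2}. \tag{5}$$

Multiplying the last two inequalities, and using the definition of $m$, we get

$$\eta M\ge L^6\sqrt d,\qquad \frac{L^5}\eta\le m\le2\Big(\frac{L^7}\varepsilon+\frac{dL^6}{M\varepsilon^2}\Big)\le q. \tag{6}$$

Suppose now that $\varepsilon<dL/n$. Then $k\ge L^{22}d/(n\varepsilon)>L^{21}$, and

$$j\le L^{10}+1+\frac{4dL^{29}}{(n\varepsilon)^2}\le\frac k{10}.$$

So `Seed` makes $N\le5j/\alpha\le K/2$ visits. The values of $M$ used in refinement sum to at most $2dL/\varepsilon$, and $T\le2LM/(\alpha q)$. So refinement makes at most $4dL^2/(\alpha q\varepsilon)\le K/2$ visits. In total there are at most $K$ visits.

### Proof of Lemma 2

Write $b=\mu-\bar\theta$, $r=\mu+\xi$, $r'=\mu+\xi'$ and $u_t=\theta_{I_t}-\mu$. Put $\Gamma=\gamma T\in[L,2L]$ and $\tau=\sqrt{2L/M}$. Every crowd member has $|\theta_i-\mu|\le14\sqrt\varepsilon\le\lambda$. Note that $\gamma w_t=a_t/M$.

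Define the noiseless residual by $V_0=0$ and $V_{t+1}=(1-\gamma)V_t+\gamma w_tu_t$. In $\mathbb R^{d+1}$ set

$$v_t=(V_t,\lambda p_t),\qquad g_t=w_t(u_t,\lambda)-(0,\lambda),\qquad s_t=\langle(u_t,\lambda),v_t\rangle.$$

Then $v_{t+1}=(1-\gamma)v_t+\gamma g_t$.

We compare $w_t$ with the weight $w_t^*=\mathbf 1\{I_t\in\mathcal C\}/\alpha$ of a user who knows the crowd. Define $g_t^*$ like $g_t$, with $w_t^*$ in place of $w_t$. Identifying $b$ with $(b,0)$, we have $E[g_t^*\mid\text{past}]=-b$.

Finally, $R_t=V_t+Z_t-h_t\xi$, where

$$h_t=\frac1M\sum_{\ell<t}(1-\gamma)^{t-1-\ell}a_\ell=p_t+1-(1-\gamma)^t,$$

and $Z_t$ is the same sum with $a_\ell$ replaced by the total noise of the samples averaged in $X_\ell$.

#### The good event

Let $\mathcal U$ consist of the coordinate vectors and the vectors $\theta_i-\mu$. Outside a negligible event, all of the following hold.

(a) For $u\in\mathcal U$, both $|\langle u,\xi\rangle|$ and $|\langle u,\xi'\rangle|$ are at most $\tau|u|$. Also $|\langle\xi',\xi\rangle|\le\tau|\xi'|$.

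(b) For $u\in\mathcal U\cup\{\xi'\}$ and every $t$ with $h_t\le2$, we have $|\langle u,Z_t\rangle|\le\tau|u|$.

(c) Every median is within two conditional standard deviations of its conditional mean.

(d) We have $\sum_{t<T}w_t^*\le2T$, and for all $t\le T$,
$$\sum_{\ell<t}\mathbf 1\{|v_\ell|\le\lambda\}\langle g_\ell^*+b,v_\ell\rangle\le\eta T.$$

Parts (a) and (b) follow from Lemma 8. For (b), the squared weights sum to at most $Mh_t\le2M$, and $\xi'$ is fixed before these samples are drawn. The first part of (d) is Chernoff's bound, since $\alpha T\ge L^{11}$.

For the second part, the summand is the centered version of $\mathbf 1\{|v_\ell|\le\lambda\}w_\ell^*s_\ell$. It is bounded by $4\lambda^2/\alpha$ and has conditional variance at most $4\lambda^4/\alpha$. Freedman's inequality bounds the failure probability by $\exp(-\alpha T\eta^2/(11\lambda^4))\le\exp(-L^3/11)$.

Assume (a)–(d) from now on. In particular $|\xi|,|\xi'|\le\tau\sqrt d$.

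#### Accuracy of the size tests

At level $a$, write $u=u_t$. Each copy of the statistic has conditional mean $\langle u-\xi,u-\xi'\rangle$, which is within $2\tau|u|+\tau^2\sqrt d$ of $|u|^2$. Its conditional variance is at most $2(|u|+\tau\sqrt d)^2/a+d/a^2$. Since $\tau^2\le1/q\le1/a$, (6) gives

$$\big|Q-|u|^2\big|=O\Big(\frac{|u|}{\sqrt a}+\frac{\sqrt d}a\Big)\le\frac{|u|^2}2+\frac{\eta M}{2a}.$$

Therefore a source that passes level $a$ has $a|u|^2\le3\eta M$. Conversely, a source with $3q|u|^2\le\eta M$ passes every level, and by (5) this includes every crowd member.

Call a source *moderate* if $m|\theta_i-\mu|^2\le3\eta M$. Crowd members are moderate, and so is $I_t$ whenever $a_t>0$. By (6), a moderate source satisfies

$$\tau|\theta_i-\mu|\le\sqrt{6L\eta/m}=O(\eta/L^2). \tag{7}$$

#### Accuracy of the direction test

Suppose $|v_t|\le\lambda$ and $I_t$ is moderate. Then $|p_t|\le1$ and $h_t\le2$. Put $E_t=Z_t-h_t\xi$. Each copy of the statistic has conditional mean

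$$\langle u_t-\xi',V_t+E_t\rangle=\langle u_t,V_t\rangle+\langle u_t,E_t\rangle-\langle\xi',V_t\rangle-\langle\xi',E_t\rangle.$$

Each of the last three terms is $O(\eta/L^2)$:

- $|\langle u_t,E_t\rangle|\le3\tau|u_t|$, to which (7) applies.
- $V_t$ is a nonnegative combination of vectors $u_\ell$ of moderate sources, with total weight $h_t\le2$. So (a) and (7) bound $\langle\xi',V_t\rangle$.
- $|\langle\xi',E_t\rangle|\le3\tau^2\sqrt d$, to which (6) applies.

The conditional standard deviation is at most $|R_t|/\sqrt m\le(\lambda+3\tau\sqrt d)/\sqrt m$. This is $O(\eta/\sqrt L)$ by the choice of $m$. Hence $|D_t-s_t|\le\eta$.

It follows that, whenever $|v_t|\le\lambda$,

$$w_ts_t\le w_t^*s_t+\eta(w_t+w_t^*). \tag{8}$$

To check this there are three cases. If $I_t\in\mathcal C$ and $D_t\le0$, then $a_t=q$ and $w_t=w_t^*$. If $I_t\in\mathcal C$ and $D_t>0$, then $w_t=0$ and $s_t\ge-\eta$. If $I_t\notin\mathcal C$, then $w_t^*=0$, and either $w_t=0$ or $s_t\le\eta$.

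#### Bounding the residual

Suppose $|v_t|\le\lambda$. The size tests give $\gamma w_t|u_t|^2\le3\eta$. By (5), both $\gamma w_t\lambda^2$ and $\gamma\lambda^2$ are at most $\eta$. Hence

$$\gamma|g_t-v_t|^2\le2\gamma w_t^2(|u_t|^2+\lambda^2)+8\gamma\lambda^2\le8\eta(w_t+1).$$

Expand $|v_t+\gamma(g_t-v_t)|^2$, and use (8) together with $\langle g_t-g_t^*,v_t\rangle=(w_t-w_t^*)s_t$. This gives

$$|v_{t+1}|^2-|v_t|^2+2\gamma\big(|v_t|^2+\langle b,v_t\rangle\big)\le2\gamma\langle g_t^*+b,v_t\rangle+\gamma\eta(10w_t+2w_t^*+8). \tag{9}$$

We show by induction that $|v_t|\le\lambda$ for all $t\le T$. Assume it for all $\ell<t$. Then $|p_\ell|\le1$ for $\ell<t$, and $p_t\le2$. The recursion for $p$ gives

$$\sum_{\ell<t}w_\ell=t+\sum_{\ell<t}p_\ell+\frac{p_t}\gamma\le3T.$$

Sum (9) over $\ell<t$, use (d), and complete the square. We obtain

$$|v_t|^2+2\gamma\sum_{\ell<t}|v_\ell+b/2|^2\le2\Gamma\rho^2,\qquad\text{where }\rho^2:=\frac{|b|^2}4+22\eta. \tag{10}$$

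Since $2\Gamma\rho^2\le148L\varepsilon\le\lambda^2$, the induction is complete.

#### The new basket

Let $\bar v,\bar g,\bar w$ denote averages over $t<T$. The recursion for $v$ gives $\bar g=\bar v+v_T/\Gamma$. By (10) and convexity, $|\bar v+b/2|^2+|v_T|^2/(2\Gamma)\le\rho^2$. The Cauchy–Schwarz inequality now gives

$$|\bar g+b/2|\le\sqrt{1+2/\Gamma}\;\rho\le|b|/2+O(\sqrt\varepsilon/L).$$

Thus $|\bar g+b|\le|b|+O(\sqrt\varepsilon/L)$ and $|\bar g|\le13\sqrt\varepsilon$.

On the other hand, $\bar g=(\bar w(\mu^+-\mu),\ \lambda(\bar w-1))$. Therefore $|\bar w-1|\le13/L$ and $|\mu^+-\mu|\le26\sqrt\varepsilon$. Consequently

$$|\mu^+-\bar\theta|\le|\bar w(\mu^+-\mu)+b|+|\bar w-1|\,|\mu^+-\mu|\le|b|+O(\sqrt\varepsilon/L).$$

The size of the new basket is $\sum_ta_t=\Gamma M\bar w$, which lies between $2M$ and $4LM$. □

### Proof of Lemma 3

By Chernoff's bound, outside a negligible event at least $j$ visits fall in $\mathcal C$. Condition on the visits, and let $S^*$ consist of $j$ of these.

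For each set $S$ of size $j$, let $\mu_S$ be the average of its means and put $\rho_S=|\mu_S-\theta|$. Write $X_S=\mu_S+e_S$ and $X_S'=\mu_S+e_S'$. Then $\rho_{S^*}\le\sqrt\varepsilon$, and $S^*$ is admissible outside a negligible event. There are at most $(eN/j)^j<H^j$ sets, and $H\le15K\le e^{L/4}$.

#### Accuracy of the scores

In this proof let $\tau=\sqrt{L/q}$. Apply Lemma 8 with $V=jq$ and $x=jL$, and take a union bound over all sets. Outside a negligible event, every $S$ satisfies

$$|\langle u,e_S\rangle|,\ |\langle u,e_S'\rangle|\le\tau|u|\qquad\text{for }u=\mu_S-\theta\text{ and for every }u=\theta_{I_t}-\theta.$$

By the independence of $e_S$ and $e'_S$, we may also assume $|\langle e_S,e_S'\rangle|\le\tau\min\{|e_S|,|e_S'|\}$.

If $S$ is admissible, the identity $|e_S|^2=\langle e_S,X_S-X_S'\rangle+\langle e_S,e_S'\rangle$ shows that

$$|e_S|\le\omega:=2\sqrt{dL/M_0}+\tau.$$

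The same holds for $e_S'$. By (5), $\tau\le\sqrt\varepsilon/L$ and $\tau\omega\le\varepsilon/L^2$.

Let $t\in S^*\cup\{0\}$, and let $\zeta_t$ be the average noise in $Y_t$. Call $S$ *typical at $t$* if

$$|\langle\zeta_t,X_S+X_S'-2\theta\rangle|\le\tau|X_S+X_S'-2\theta|.$$

Given the $X$'s and $X'$'s, a fixed set is atypical with probability at most $2e^{-L/2}$. We have

$$\psi_t(S)-|Y_t-\theta|^2=\langle X_S-\theta,X_S'-\theta\rangle-\langle Y_t-\theta,X_S+X_S'-2\theta\rangle,$$

and the mean of $Y_t$ is within $\sqrt\varepsilon$ of $\theta$. So an admissible, typical set satisfies

$$\big|\psi_t(S)-|Y_t-\theta|^2-\rho_S^2\big|\le(2\sqrt\varepsilon+4\tau)\rho_S+3\tau\omega+2\tau\sqrt\varepsilon\le3\sqrt\varepsilon\,\rho_S+\varepsilon.$$

Completing squares shows that, for two admissible sets typical at $t$,

$$\psi_t(S)\le\psi_t(S')\quad\Longrightarrow\quad\rho_S\le\rho_{S'}+4\sqrt\varepsilon. \tag{11}$$

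#### The list contains a good set

At each step the leaders have $\pi_t$-mass at most $1/H$. So the total weight never increases and stays below $H^j$. If $S^*$ were a leader at all $j$ of its steps, its weight would reach $H^j$. Hence there is a first $t^*\in S^*$ at which it is not a leader. It still has positive weight at the start of that step, and

$$\pi_{t^*}\{S:\psi_{t^*}(S)\le\psi_{t^*}(S^*)\}>1/H.$$

For each $t$, the distribution $\pi_t$ does not depend on $Y_t$. By Markov's inequality, it gives the sets atypical at $t$ mass above $1/(2H)$ with probability at most $4He^{-L/2}$. Outside a negligible event this happens for no $t\in S^*$, and $S^*$ is typical at every $t\in S^*$. Then (11) gives

$$\pi_{t^*}\{S:\rho_S\le5\sqrt\varepsilon\}\ge\frac1{2H}.$$

At any step where this inequality holds, the $HL$ draws all miss such sets with probability at most $e^{-L/2}$. So outside a negligible event the list contains a set with $\rho_S\le5\sqrt\varepsilon$.

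The list has at most $NHL$ members and is independent of $Y_0$. Outside a negligible event all of them are typical at $0$. By (11), the selected set has $\rho_S\le9\sqrt\varepsilon$. □

### Proof of Theorem 4

If $\varepsilon\ge dL/n$, Lemma 8 bounds the error of the user's average by $dL/n\le\varepsilon$. Assume $\varepsilon<dL/n$. We analyze the algorithm with unlimited records and budget, and then check that neither limit is reached. Since $L\le n$, only $(2dKn)^{O(1)}$ negligible events are excluded. Their total probability is at most $\delta$ when $C_0$ is large.

#### Bounding the error

The first basket has size at least $M_0$. By Lemma 3, or directly if it is the user's own, its mean is within $10\sqrt\varepsilon$ of $\bar\theta$. There are at most $1+\log_2(dn)=O(L/C_0)$ rounds of refinement. By Lemma 2 each adds $O(\sqrt\varepsilon/L)$ to this distance, so for large $C_0$ it never exceeds $11\sqrt\varepsilon$. In particular Lemma 2 applies in every round.

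The last basket has size at least $dL/\varepsilon$, so the noise in the final order has norm at most $\sqrt\varepsilon$. Since $|\bar\theta-\theta|\le\sqrt\varepsilon$, we obtain $|\hat\theta-\theta|\le13\sqrt\varepsilon$.

#### Bounding the cost

A visit in `Refine` costs $O(L(m+a_t))$, including the at most two later orders of the basket. By Lemma 2, a round therefore costs $O(LmT+L^2M)$. By (6),

$$mT=O\Big(\frac{L^8M/\varepsilon+dL^7/\varepsilon^2}{\alpha q}\Big).$$

There are at most $L$ rounds and $\sum M\le2dL/\varepsilon$. So refinement costs

$$O\Big(\frac{dL^{10}}{\alpha q\varepsilon^2}+\frac{dL^3}\varepsilon\Big)=O\Big(\frac{dL^{21}}{\alpha n\varepsilon^2}+\frac{dL^3}\varepsilon\Big).$$

Next, $M_0\le n/4+dL^7/(q\varepsilon^2)$. Thus `Seed` is called only if $dL^7/(q\varepsilon^2)>n/4$, which fails when $n\varepsilon\ge L^{10}\sqrt d$. When it is called, $M_0\le2dL^7/(q\varepsilon^2)$. Its cost, including the orders of its basket, is $O(M_0/\alpha)=O(dL^{18}/(\alpha n\varepsilon^2))$. The total is within the stated budget.

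#### The records suffice

There are at most $K$ uniform visits. A given source receives more than $L$ of them with probability at most $1/L!$, which is negligible. Each visit uses $O(Lq)$ samples, so each source supplies $O(L^2q)\le n$. The user's record is used either for $Y_0$ or for at most two orders of size $\lfloor n/2\rfloor$.

The stopping rule enforces the budget on the excluded events and on instances with $\Delta_k^2>\varepsilon$. Every step outside `Seed` takes polynomial time. □

### Proof of Theorem 5

Split each record into parts of size $n'=\lfloor n/(L^2+2)\rfloor\ge n/(2L^2)$. Consider the pairs $(k',\varepsilon)$ in which $k'\le K$ and $n\varepsilon\le n$ are powers of two that are at least $1$. There are at most $L^2$ such pairs. Keep those that satisfy the numerical hypotheses of Theorem 4, with $n'$ in place of $n$, and whose stated budget is at most $B/L^2$. Run `Crowd-Balancing` for each on its own part of the data. The total cost is at most $B$.

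Add one more candidate, the average of another part of the user's record. Its squared error is at most $dL/n'\le2L^3d/n$ outside a negligible event. Return the candidate closest to the average $Y$ of a final part of the user's record.

Let $\tau=\sqrt{L/n'}$. Outside a negligible event, $|\langle Y-\theta,f-g\rangle|\le\tau|f-g|$ for all pairs of candidates $f,g$. If $f$ is the one returned, then

$$|f-\theta|^2\le|g-\theta|^2+2\tau(|f-\theta|+|g-\theta|).$$

So $|f-\theta|\le|g-\theta|+2\tau$ for every candidate $g$. The term $\tau^2\le2L^3/n$ is absorbed by either bound in the theorem.

Let $k$ minimize $A:=\Delta_k^2+L^{25}\Phi_k(B)$. If $A>1/2$, the user's own candidate has squared error at most $2L^3d/n\le A$. Otherwise choose a pair with $k/2<k'\le k$ and $A\le\varepsilon<2A$. Then $\Delta_{k'}^2\le\varepsilon$, and the numerical hypotheses of Theorem 4 hold with $n'$. The budget of this run is at most

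$$L^{22}\Big(\frac d\varepsilon+\frac{4L^2dK}{kn\varepsilon^2}\Big)\le\frac B{L^3}+\frac{4B}{L^{26}}\le\frac B{L^2}.$$

So the run is performed, and its squared error is at most $338A$ outside the events excluded in the proof of Theorem 4. □

### Proof of Corollary 6

Condition on the trajectories. To draw from record $i$, choose a uniform state $x$, take an unseen label $y$ at that state, and form $z=\frac12\sqrt d\,y\,e_x$, where $e_x$ is the coordinate vector. With an unlimited supply of labels, these vectors are independent with mean $\theta_i/2$.

For a unit vector $u$, the variable $\langle u,z-\theta_i/2\rangle$ is bounded by $\sqrt d$ and has variance at most $1/4$. Since $e^s\le1+s+s^2$ for $|s|\le1$, condition (2) holds with $\kappa=\sqrt d$.

Allow $\lfloor\nu d/2\rfloor\ge2L^{25}d$ draws from each record. By Chernoff's bound, no record is asked for more than $\nu$ labels at any state, except with probability $(K+1)de^{-\nu/6}\le\delta$. Apply Theorem 5 and double its output. □

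### Proof of Corollary 7

Split the records and the budget into $P$ parts. Run $P$ steps of projected gradient descent on $W$ with step size $1/\chi$. At each step, estimate $\nabla F_0$ by applying Theorem 5 to the sample gradients from a fresh part. Splitting multiplies $\Phi_k$ by $O(P)$. So with probability at least $1-P\delta$, every gradient error is at most a number $E$ with

$$E^2=O(1)\min_k\big[\Delta_k^2+PL^{25}\Phi_k(B)\big].$$

The exact projected step fixes $w^*$ and contracts distances by the factor $1-1/\chi$. A gradient error moves its result by at most $E/\chi$. Hence

$$|\hat w-w^*|\le e^{-P/\chi}D+E\le\frac1n+E.$$

Squaring, and using $\Phi_k(B)\ge1/n$, proves the claim. □
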